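\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb P\left[#1\right]}
\newcommand{\sH}{\mathsf H}
\newcommand{\sL}{\mathsf L}
\newcommand{\sR}{\mathsf R}
\newcommand{\sE}{\mathsf E}
\newcommand{\uL}{\underline{\Lambda}}
\newcommand{\one}{\mathbf 1}

\title{Gaussian channels with memory, feedback and\\ a maximal cost constraint: the reliability function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper finds, at every positive rate, the error exponent of fixed-length codes for a Gaussian channel with memory and noiseless feedback, when the energy of every transmitted block is constrained. The channel is scalar, with an absolutely summable impulse response that is time-invariant or periodic. Additive stationary noise with a positive spectrum and a summable covariance is covered. The exponent is the Legendre transform of the separately convex envelope of a cost-tilted version of the Cover--Pombra program. Like the Cover--Pombra capacity formula, it involves in general an optimization over all blocklengths. For first-order autoregressive moving average noise with no pole or zero on the unit circle it has a closed form: Shannon's sphere-packing exponent, evaluated at a signal-to-noise ratio that depends on the rate. An example of period two shows that the envelope cannot be omitted, and that the exponent can exceed the sphere-packing expression even when Gallager's function is optimized over all feedback strategies.
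\end{abstract}

\section{Introduction}
\label{sec:intro}

The subject of this paper is the smallest error probability of a fixed-length code for a Gaussian channel with memory and noiseless feedback, when the energy of the transmitted block may not exceed $nP$ for any message or any noise realization. The reliability function $E(R,P)$ is the exponential rate at which that probability decays with the blocklength $n$ at code rate $R$.

Most of what is known about these channels concerns capacity. Cover and Pombra \cite{CP} expressed it as a limit of finite-dimensional optimizations over linear strategies. Kim \cite{Kim} gave a stationary variational formula and evaluated it for first-order autoregressive moving average (ARMA) noise, and Sabag, Kostina and Hassibi \cite{SKH} gave a convex program for state-space noise. A gap in \cite{Kim} concerning the optimality of Schalkwijk--Kailath codes \cite{SK} was recently closed by Fay and Sabag \cite{FS} and by Su, Xu and Han \cite{SXH}. In these works the power is averaged over the noise. The error probability can then decay doubly exponentially \cite{SK,FS}, because the encoder may spend a very large energy on rare occasions.

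Under a maximal constraint the decay is only exponential. For white noise, Wyner \cite{Wyner} analyzed the Schalkwijk--Kailath code under this constraint, Shepp et al.\ \cite{SWWZ} treated two messages, and Pinsker \cite{Pinsker} showed that feedback improves the exponent at low rates. No novelty is claimed here for white noise. The strong converse and the dispersion of the white Gaussian channel with feedback are due to Wolfowitz \cite{Wolfowitz} and to Fong and Tan \cite{FT}, respectively. Without feedback, the classical bounds for white and colored noise meet above the critical rate \cite{Shannon,Gallager}. For discrete memoryless channels with feedback and no cost, Haroutunian's converse \cite{Har} was improved to the sphere-packing bound by Augustin and Nakibo\u{g}lu \cite{Nak1}, and the recent preprint \cite{DMC} characterizes the reliability function through a game. Feedback coding against deterministic noise of bounded norm is studied in \cite{Norm}. To our knowledge, the reliability function of a Gaussian feedback channel with memory has not been found, even for first-order autoregressive noise.

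Our starting point is the $\mathsf b$-tilted information density of Kostina and Verd\'u \cite{KV}, the information density minus a multiple of the cost. They used it to obtain the strong converse and the dispersion of memoryless channels without feedback. In that setting the cost of a codeword is fixed in advance. With memory and feedback, good inputs are functions of the past noise, and so the cost is random. It turns out that this randomness accounts for the whole exponent: there are codes with the optimal exponent that err only when they run out of energy.

We show that, for scalar channels with a periodic and absolutely summable impulse response, and for all $R,P>0$,
\begin{equation}
E(R,P)=\max_{\theta\ge0}\left\{\frac{\theta P}{2}-\uL(\theta,R)\right\}. \label{eq:intro}
\end{equation}
Here $\Lambda(\theta,R)$ is the value of a tilted Cover--Pombra program, in which the mean energy is replaced by its cumulant generating function, and $\uL$ is the largest lower semicontinuous function below $\Lambda$ that is convex in each variable separately. For noise with spectrum $|H(e^{\mathrm i\omega})|^{-2}$, where $H(z)=(1+bz)/(1+az)$ and $|a|,|b|<1$, formula \eqref{eq:intro} becomes Shannon's sphere-packing exponent for the white Gaussian channel at the signal-to-noise ratio
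\begin{equation}
P\max\left\{H(e^{-R})^2,\ H(-e^{-R})^2\right\}.
\end{equation}
In that case $\uL=\Lambda$. In general the envelope is needed, because an encoder can gain by changing its rate according to the energy it has left. We exhibit a channel of period two on which this gain takes the exponent above the sphere-packing expression.

Several tools come from elsewhere. The stages of our codes are Schalkwijk--Kailath codes in which the Kalman filter is replaced by the risk-sensitive filter \cite{Whittle}; for the view of such codes as controllers, see \cite{Elia}. Choosing the test channel anew in each sub-block is Augustin's idea \cite{Nak1}, and we steer that choice by a potential function, in the spirit of Blackwell \cite{Blackwell}. Separately convex envelopes were studied by Aumann and Hart \cite{AH}, and our smoothing lemma adapts an extension argument for rank-one convex functions \cite{MS}. A related gain from adapting to past luck was found for the second-order rate in \cite{WSA}.

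Section \ref{sec:tilted} defines the tilted program and proves a pointwise inequality for the tilted information density. Section \ref{sec:bounds} contains the nonasymptotic bounds. Section \ref{sec:asymptotic} establishes \eqref{eq:intro}, and Section \ref{sec:examples} treats the two examples. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and lsc stands for lower semicontinuous.

\section{Tilted information density with feedback}
\label{sec:tilted}

In this section the blocklength $m$ is fixed. Let $\sH$ be a real lower triangular $m\times m$ matrix, and consider
\begin{equation}
Y=\sH X+W,\qquad W\sim\mathcal N(0,I). \label{eq:block}
\end{equation}
A measurable map $f\colon\mathbb R^m\to\mathbb R^m$ is \emph{predictable} if its $i$th coordinate depends only on $y^{i-1}$. A \emph{strategy} is a predictable map used as $X=f(Y)$. A \emph{causal kernel} $\tilde P(y\|x)$ is a product of conditional densities of $y_i$ given $(x^i,y^{i-1})$. For every strategy, $\tilde P(y\|f(y))$ is a probability density in $y$. The kernel is \emph{linear Gaussian} if each factor is Gaussian with a linear mean and a constant positive variance. The kernel of \eqref{eq:block} is
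\begin{equation}
P(y\|x)=(2\pi)^{-m/2}e^{-|y-\sH x|^2/2}.
\end{equation}

A \emph{pair} $(K,D)$ consists of a matrix $K\succeq0$ and a strictly lower triangular matrix $D$. It defines the input
\begin{equation}
X=V+DY,\qquad V\sim\mathcal N(0,K)\ \text{ independent of }W. \label{eq:pair}
\end{equation}
Equivalently,
\begin{equation}
X=V'+BW,\qquad V'=(I-D\sH)^{-1}V,\quad B=(I-D\sH)^{-1}D. \label{eq:cpform}
\end{equation}
Since $D=B(I+\sH B)^{-1}$, every centered Gaussian $V'$ and every strictly lower triangular $B$ arise in this way. These are the inputs of \cite{CP}. Write $K_X$ and $K_Y$ for the covariance matrices of $X$ and $Y$.

\begin{defn}[Tilted cost and rate]
A pair is admissible at $\theta>0$ if $\theta K_X\prec I$. Its tilted cost and tilted rate are
\begin{align}
\sL&=\log\E{e^{\theta|X|^2/2}}=-\tfrac12\log\det(I-\theta K_X),\\
\sR&=\tfrac12\log\det\left(I+K(\sH^T\sH-\theta I)\right).
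\end{align}
For $\rho>0$, let $\Phi(\theta,\rho)$ be the supremum of $\rho\sR-\sL$ over admissible pairs.
\end{defn}

As $\theta\to0$, $2\sL/\theta$ tends to $\mathrm{tr}\,K_X$ and $\sR$ tends to $\frac12\log\det K_Y$. These are the two quantities in the Cover--Pombra program.

Denote
\begin{align}
S&=\sH^T\sH-\theta I, & C&=SD-\sH^T, & A&=I-\sH D-D^T\sH^T+D^TSD,\\
J&=I+K^{1/2}SK^{1/2}, & \Sigma&=K^{1/2}J^{-1}K^{1/2}, & G&=A-C^T\Sigma C.
\end{align}
If $x=v+Dy$, then
\begin{equation}
|y-\sH x|^2-\theta|x|^2=v^TSv+2v^TCy+y^TAy. \label{eq:form}
\end{equation}
Putting $v=K^{1/2}\xi$ and completing the square gives
\begin{equation}
|\xi|^2+|y-\sH x|^2-\theta|x|^2=\left|J^{1/2}\xi+J^{-1/2}K^{1/2}Cy\right|^2+y^TGy. \label{eq:square}
\end{equation}
Admissibility means that the left side is positive definite in $(\xi,y)$, that is, $J\succ0$ and $G\succ0$. By Gaussian integration,
\begin{equation}
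\sR=\tfrac12\log\det J,\qquad \sR+\sL=-\tfrac12\log\det G, \label{eq:RL}
\end{equation}
and $G^{-1}$ is the covariance of $Y$ under the law tilted by $e^{\theta|X|^2/2}$. Since $\det K_Y=\det(I+K\sH^T\sH)$ and $K_X\prec I/\theta$, we also have
\begin{equation}
\sR\le\tfrac12\log\det K_Y\le m\log\left(1+\|\sH\|/\sqrt\theta\right). \label{eq:Rbound}
\end{equation}

\begin{example}
For $m=1$ and $\sH=1$, $e^{2\sR}=1+K(1-\theta)$ and $e^{-2\sL}=1-\theta K$. Eliminating $K$ and taking a Legendre transform leads to
\begin{equation}
\mathsf e(R,s)=\max_{0\le\theta<e^{-2R}}\left\{\frac{\theta s}2+\frac12\log\frac{1-\theta e^{2R}}{1-\theta}\right\}. \label{eq:shannon}
\end{equation}
This vanishes if $s\le e^{2R}-1$. Otherwise the maximizer solves $s(1-\theta)(1-\theta e^{2R})=e^{2R}-1$, and substitution gives Shannon's sphere-packing exponent at signal-to-noise ratio $s$ \cite{Shannon}, \cite[Sec.~7.4]{Gallager}.
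\end{example}

For a causal kernel $\tilde P$ and a density $Q$, the tilted information density is
\begin{equation}
\jmath(x;y)=\log\frac{\tilde P(y\|x)}{Q(y)}-\frac{\theta}{2\rho}|x|^2.
\end{equation}
The converse in \cite{KV} rests on a bound for the conditional mean of the $\mathsf b$-tilted information density that holds for every input. The next result is its counterpart for error exponents. It holds pointwise, so it applies to every feedback strategy, linear or not.

\begin{thm}
\label{thm:cert}
For all $\theta,\rho>0$, there exist a linear Gaussian causal kernel $\tilde P$ and a Gaussian density $Q$ such that
\begin{equation}
\log\frac{\tilde P(y\|x)}{P(y\|x)}+\rho\,\jmath(x;y)\le\Phi(\theta,\rho)\qquad\text{for all }x,y\in\mathbb R^m. \label{eq:cert}
\end{equation}
\end{thm}
\begin{proof}
Appendix \ref{appx:cert}.
\end{proof}

\begin{cor}
\label{cor:gallager}
$\Phi(\theta,\rho)$ is the supremum, over all random strategies $F$, of Gallager's function
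\begin{equation}
-\log\int\left(\E{\left(P(y\|F(y))\,e^{\theta|F(y)|^2/2}\right)^{\frac1{1+\rho}}}\right)^{1+\rho}dy. \label{eq:gallager}
\end{equation}
No causal kernel and density satisfy \eqref{eq:cert} with a smaller constant.
\end{cor}
\begin{proof}
Suppose that \eqref{eq:cert} holds with a constant $c$, and let $\alpha=1/(1+\rho)$. Then $e^{-\alpha c}\tilde P\le(Pe^{\theta|x|^2/2})^\alpha Q^{1-\alpha}$. Put $x=F(y)$, average over $F$, integrate over $y$ and apply H\"older's inequality. This shows that \eqref{eq:gallager} is at most $c$.

Conversely, given an admissible pair, take $F(y)=\sqrt{1+\rho}\,V+Dy$. By \eqref{eq:form}, the expectation in \eqref{eq:gallager} is $(2\pi)^{-\alpha m/2}e^{-\sR}e^{-\alpha y^TGy/2}$. By \eqref{eq:RL}, \eqref{eq:gallager} then equals $\rho\sR-\sL$.
\end{proof}

\section{Nonasymptotic bounds}
\label{sec:bounds}

\begin{defn}[$(n,M,\epsilon,\beta)$ code]
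An $(n,M,\epsilon,\beta)$ feedback code consists of strategies $f_1,\dots,f_M$ of length $n$ with
\begin{equation}
|f_j(y)|^2\le\beta\qquad\text{for all }j\text{ and }y, \label{eq:cost}
\end{equation}
and a decoder whose error probability, averaged over equiprobable messages, is at most $\epsilon$. The infimum of such $\epsilon$ is denoted by $\epsilon^\star(n,M,\beta)$.
\end{defn}

Any strategy can be made to satisfy \eqref{eq:cost} by \emph{stopping it at $\beta$}: starting with the first symbol that would take the energy above $\beta$, zeros are sent. Randomization, even if shared by the encoder and the decoder, does not lower $\epsilon^\star$, since the randomness can be fixed at a good value.

\begin{thm}[Achievability]
\label{thm:ach}
Fix a pair admissible at $\theta$. There is a constant $c$ such that, for all $N\ge1$ and $\beta>0$, there are strategies $f_1,\dots,f_M$ for $N$ consecutive independent uses of \eqref{eq:block}, with
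\begin{equation}
\log M\ge N\sR-\tfrac m2\log(1+\beta)-c, \label{eq:M}
\end{equation}
that have the following properties.
\begin{enumerate}[a)]
\item For each $y$, at most one $j$ satisfies $|f_j(y)|^2\le\beta$.
\item Under each $f_j$, $\E{e^{\theta|X|^2/2}}\le e^{N\sL+1/2}$.
\end{enumerate}
Stopped at $\beta$, they form a code with $\epsilon\le e^{N\sL+1/2-\theta\beta/2}$.
\end{thm}

\begin{proof}
Starting from a message point $\xi_1\in\mathbb R^m$, use in block $l$
\begin{equation}
X_l=K^{1/2}\xi_l+DY_l,\qquad \xi_{l+1}=J^{1/2}\xi_l+J^{-1/2}K^{1/2}CY_l.
\end{equation}
Summing \eqref{eq:square} over the blocks gives
\begin{equation}
|\xi_1|^2+\sum_{l=1}^N\left(|y_l-\sH x_l|^2-\theta|x_l|^2\right)=|\xi_{N+1}|^2+\sum_{l=1}^Ny_l^TGy_l.
\end{equation}
For fixed outputs, $\xi_{N+1}-J^{N/2}\xi_1$ is constant. So if $\xi_1$ were standard Gaussian, $\E{e^{\theta|X|^2/2}}$ would equal $(\det J\det G)^{-N/2}=e^{N\sL}$. Since $X$ is linear in $\xi_1$ and the noise, the conditional expectation given $\xi_1=\xi$ has the form $e^{c_1+\xi^T\Omega\xi/2}$ with $\Omega\succeq0$. Its Gaussian average is $e^{N\sL}$, so $\Omega\prec I$ and $c_1\le N\sL$. Thus b) holds whenever $|\xi_1|\le1$.

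If $\sR\le0$, take $M=1$. Otherwise let $\mathcal U$ be the span of the eigenvectors of $J$ with eigenvalues $\mu_i>1$. Since $\zeta^T(J-I)\zeta\le\|\sH\|^2|K^{1/2}\zeta|^2$, there is $c_0>0$ such that $|K^{1/2}\zeta|\ge c_0|\zeta|$ on $\mathcal U$. In an orthonormal eigenbasis of $\mathcal U$, take as message points the grid whose $i$th coordinate runs through $[0,m^{-1/2}]$ in steps of $3\sqrt\beta\,c_0^{-1}\mu_i^{-(N-1)/2}$. As $\prod\mu_i\ge\det J$, \eqref{eq:M} holds. Along the same output sequence, the inputs in block $N$ of two message points $\xi\ne\xi'$ differ by $K^{1/2}J^{(N-1)/2}(\xi-\xi')$, whose norm is at least $3\sqrt\beta$. This proves a).

The decoder outputs the index in a), if there is one. It is correct unless the encoder is stopped, and b) with Markov's inequality bounds the probability of that event.
\end{proof}

The converse uses a standard change of measure (cf.\ \cite{Har,Nak1}).

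\begin{thm}[Converse]
\label{thm:conv}
Suppose that a decoder identifies $M$ equiprobable densities $P_j$ with error probability $\epsilon$. For any densities $\tilde P_j$, any integrable $\bar Q\ge0$ and any real $\gamma_1,\gamma_2$,
\begin{equation}
\epsilon\ge e^{-\gamma_1}\left(\min_j\tilde P_j\left[\log\frac{\tilde P_j}{P_j}\le\gamma_1,\ \log\frac{\tilde P_j}{\bar Q}\le\gamma_2\right]-\frac{e^{\gamma_2}}M\int\bar Q\right).
\end{equation}
\end{thm}
\begin{proof}
Let $\mathcal G_j$ be the displayed event and $\mathcal D_j$ the $j$th decoding region. Then $e^{\gamma_1}P_j[\mathcal D_j^c]\ge\tilde P_j[\mathcal G_j\setminus\mathcal D_j]\ge\tilde P_j[\mathcal G_j]-e^{\gamma_2}\int_{\mathcal D_j}\bar Q$. Average over $j$.
\end{proof}

The next lemma shows that weak interference has little effect on exponents.

\begin{lemma}
\label{lem:robust}
Let $\mathbb P$ and $\mathbb P'$ be the joint laws of a message $j$ and of $Y=\mu_j(Y)+W$ and $Y=\mu_j(Y)+s_j(Y)+W$, respectively, where $\mu_j,s_j$ are predictable and $|s_j|\le\sigma$. For every event $\mathcal E$,
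\begin{equation}
\sqrt{-\log\mathbb P'[\mathcal E]}\ge\sqrt{-\log\mathbb P[\mathcal E]}-\sigma/\sqrt2.
\end{equation}
\end{lemma}
\begin{proof}
Under $\mathbb P$, the likelihood ratio is $\exp(s^TW-|s|^2/2)$. For $q>1$ its $q$th moment is at most $e^{q(q-1)\sigma^2/2}$. H\"older's inequality gives $\mathbb P'[\mathcal E]\le\mathbb P[\mathcal E]^{1-1/q}e^{(q-1)\sigma^2/2}$. Take $q=\sqrt{-2\log\mathbb P[\mathcal E]}/\sigma$. If this is at most $1$, there is nothing to prove.
\end{proof}

\section{Asymptotic analysis}
\label{sec:asymptotic}

\subsection{Assumptions}

We make the following assumptions.
\begin{enumerate}[(i)]
\item The channel is $Y_i=\sum_{j=1}^ih_{ij}X_j+W_i$, with independent standard Gaussian $W_i$ and noiseless feedback.
\item For some period $\nu\ge1$, $h_{i+\nu,j+\nu}=h_{ij}$. The time-invariant case is $\nu=1$.
\item With $\bar h_k=\max_i|h_{i,i-k}|$, the number $\theta_0=\left(\sum_{k\ge0}\bar h_k\right)^2$ is finite and positive.
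\end{enumerate}
Let $\sH_m=(h_{ij})_{i,j\le m}$, so that $\|\sH_m\|^2\le\theta_0$. Lengths of pairs are always multiples of $\nu$. For $\theta,R>0$, define
\begin{equation}
\Lambda(\theta,R)=\inf_m\ \inf\left\{\frac{\sL}m\colon\ (K,D)\text{ admissible at }\theta\text{ for }\sH_m,\ \ \sR\ge mR\right\}, \label{eq:Lambda}
\end{equation}
where $\inf\emptyset=\infty$. Put $\Lambda=0$ if $\theta\le0$ or $R\le0$.

For a fixed pair, $\sL$ increases and $\sR$ decreases with $\theta$. Hence $\Lambda$ is nondecreasing in each argument. By \eqref{eq:Rbound}, and because $\sR\le0$ when $\theta\ge\theta_0$, for $\theta,R>0$ we have
\begin{equation}
\Lambda(\theta,R)=\infty\quad\text{if }\theta>\theta_0\ \text{ or }\ R>\bar R(\theta)=\log\left(1+\sqrt{\theta_0/\theta}\right). \label{eq:domain}
\end{equation}
Writing $\Phi_m$ for the function $\Phi$ of $\sH_m$, we have for $\theta,\rho>0$
\begin{equation}
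\varphi(\theta,\rho)\triangleq\sup_{R\ge0}\{\rho R-\Lambda(\theta,R)\}=\sup_m\frac{\Phi_m(\theta,\rho)}m. \label{eq:varphi}
\end{equation}
The first expression also defines $\varphi$ when $\theta$ or $\rho$ is zero.

\begin{lemma}
\label{lem:concat}
Given pairs of lengths $m_1,m_2$ admissible at $\theta$, there is an admissible pair of length $m_1+m_2$ with $\sL=\sL_1+\sL_2$ and $\sR\ge\sR_1+\sR_2$.
\end{lemma}
\begin{proof}
Use the two inputs one after the other, independently, in the form \eqref{eq:cpform}. The tilted costs add, and the two blocks of $(X,W)$ remain independent under the tilted law. Conditioned on the first block of $(X,W)$, the second output block has tilted covariance $G_2^{-1}$. Conditioned only on the first output block, its covariance is no smaller. So $\det G^{-1}\ge\det G_1^{-1}\det G_2^{-1}$, and \eqref{eq:RL} gives the claim.
\end{proof}

\subsection{Reliability function}

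As in \cite{CK}, the rate may be approached from below.

\begin{defn}[Reliability function]
For $R,P>0$,
\begin{equation}
E(R,P)=\lim_{R'\uparrow R}\ \liminf_{n\to\infty}-\frac1n\log\epsilon^\star\left(n,\lceil e^{nR'}\rceil,nP\right). \label{eq:defE}
\end{equation}
\end{defn}

A function on $\mathbb R^2$ is \emph{separately convex} if it is convex in each variable when the other is fixed. Let $\uL$ be the supremum of all lsc separately convex functions $\mathbb R^2\to[0,\infty]$ that do not exceed $\Lambda$. It is itself such a function. It vanishes when $\theta\le0$ or $R\le0$, and is therefore nondecreasing in each argument. It also satisfies \eqref{eq:domain}, because the function equal to $\infty$ on that region and to $0$ elsewhere takes part in the supremum. Put
\begin{equation}
\sE(R,P)=\max_{0\le\theta\le\theta_0}\left\{\frac{\theta P}2-\uL(\theta,R)\right\}. \label{eq:formula}
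\end{equation}
This function is Lipschitz in $P$. In $R$ it is nonincreasing and upper semicontinuous, hence left-continuous.

\begin{thm}
\label{thm:main}
Under assumptions (i)--(iii), for all $R,P>0$,
\begin{equation}
E(R,P)=\sE(R,P).
\end{equation}
The same holds with $\limsup$ in place of $\liminf$ in \eqref{eq:defE}.
\end{thm}

\begin{proof}
\emph{Converse.} See Appendix \ref{appx:conv}. The block is cut into sub-blocks, and in each of them the channel is replaced by a kernel from Theorem \ref{thm:cert}. The parameters $(\theta,\rho)$ are read off the gradient of a potential that depends on the remaining time, energy and information. Convexity of $\uL$ in $\theta$ makes a smoothed version of this potential differentiable. Convexity in $R$ makes it dominate the right side of \eqref{eq:cert}.

\emph{Achievability.} See Appendix \ref{appx:ach}. Unless a code from Theorem \ref{thm:ach} runs out of energy, the receiver learns its input exactly. Both ends then know how much energy is left and can choose the next code accordingly. We show that finitely many such stages come arbitrarily close to \eqref{eq:formula}.
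\end{proof}

\begin{remark}
By monotonicity, $-\frac1n\log\epsilon^\star(n,\lceil e^{nR}\rceil,nP)$ converges to $\sE(R,P)$ at every $R$ at which $\sE(\cdot,P)$ is continuous. So the convention in \eqref{eq:defE} matters for at most countably many rates.
\end{remark}

\subsection{Stationary noise}

Let $Z$ be a centered stationary Gaussian process with an absolutely summable covariance and a strictly positive spectral density. By the Wiener--L\'evy theorem, the spectral density is $|H(e^{\mathrm i\omega})|^{-2}$, where $H(z)=\sum_{k\ge0}h_kz^k$ has absolutely summable coefficients and no zeros in the closed unit disk.

\begin{cor}
\label{cor:stationary}
The feedback channel $Y_i=X_i+Z_i$ has reliability function \eqref{eq:formula}, computed with $h_{ij}=h_{i-j}$.
\end{cor}
\begin{proof}
The variables $W_i=\sum_{k\ge0}h_kZ_{i-k}$ are the normalized innovations of $Z$. The causal invertible filter $\sH_n$ turns the output into $\sH_nX+W-\zeta$, where $\zeta_i=\sum_{j\le0}h_{i-j}Z_j$ is independent of $W_1,\dots,W_n$. Conditioning on $\zeta$ gives the converse.

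For achievability, fix $\delta>0$. If $k$ is large, the covariance of $(\zeta_i)_{k<i\le n}$ is at most $\delta I$ for all $n$. Send zeros at the first $k$ times and discard the first $k$ filtered outputs. Add shared Gaussian noise to the rest, so that the total noise is white with variance $1+\delta$. This gives the exponent $\sE(R,P/(1+\delta))$. Let $\delta\to0$.
\end{proof}

\section{First-order channels and the sphere-packing bound}
\label{sec:examples}

\begin{thm}[First-order channels]
\label{thm:arma}
Let the channel be time-invariant with transfer function
\begin{equation}
H(z)=h_0\,\frac{1+bz}{1+az},\qquad h_0>0,\quad|a|<1,\quad|b|<1,
\end{equation}
and let $\gamma(R)=\max\{H(e^{-R})^2,H(-e^{-R})^2\}$. For $\theta,R>0$,
\begin{equation}
\uL(\theta,R)=\Lambda(\theta,R)=\frac12\log\frac{\gamma(R)-\theta}{\gamma(R)-\theta e^{2R}} \label{eq:armaLambda}
\end{equation}
if $\theta e^{2R}<\gamma(R)$, and both functions are infinite otherwise. Consequently, with $\mathsf e$ as in \eqref{eq:shannon},
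\begin{equation}
E(R,P)=\mathsf e\left(R,\,P\gamma(R)\right)\qquad\text{for all }R,P>0. \label{eq:arma}
\end{equation}
\end{thm}
\begin{proof}
Appendix \ref{appx:arma}.
\end{proof}

\begin{remark}
By Corollary \ref{cor:stationary}, \eqref{eq:arma} holds for stationary first-order ARMA noise. With unit innovation variance, $\gamma(R)=(1+|b|e^{-R})^2$ for autoregressive noise and $\gamma(R)=(1-|a|e^{-R})^{-2}$ for moving average noise. The exponent reaches zero when $P\gamma(R)=e^{2R}-1$, which is the equation for the feedback capacity in \cite{Kim}.
\end{remark}

In view of \eqref{eq:arma}, one might expect the general answer to be one of
\begin{align}
E_1(R,P)&=\sup_{\theta\ge0}\left\{\frac{\theta P}2-\Lambda(\theta,R)\right\},\\
E_{\rm sp}(R,P)&=\sup_{\rho>0}\,\inf_{\theta>0}\left\{\varphi(\theta,\rho)+\frac{\theta P}2-\rho R\right\}.
\end{align}
The first is the exponent that Theorem \ref{thm:ach} gives for a single stage. The second is the sphere-packing expression with a cost constraint (cf.\ \cite{Nak2}). By Corollary \ref{cor:gallager} and \eqref{eq:varphi}, its Gallager function is already optimized over all blocklengths and all feedback strategies. Neither expression is an upper bound in general.

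\begin{thm}
\label{thm:sp}
There exist a channel of period two satisfying (i)--(iii), and $R,P>0$, such that
\begin{equation}
E(R,P)>\max\{E_1(R,P),\,E_{\rm sp}(R,P)\}.
\end{equation}
The channel interleaves a first-order channel with a white one.
\end{thm}
\begin{proof}
Appendix \ref{appx:sp}.
\end{proof}

\section{Conclusion}

Under assumptions (i)--(iii) and a maximal power constraint, the reliability function of a Gaussian feedback channel is determined at all positive rates by the large deviations of the cost (Theorem \ref{thm:main}). The pointwise inequality of Theorem \ref{thm:cert} shows that linear strategies are optimal within a stage. The separately convex envelope measures what is gained by adapting from stage to stage. There is no such gain for first-order channels (Theorem \ref{thm:arma}), while for an interleaving of two of them the gain can take the exponent past the sphere-packing expression (Theorem \ref{thm:sp}). We have not determined whether the envelope is ever needed for a time-invariant channel, or whether \eqref{eq:Lambda} reduces to a program of fixed dimension for ARMA noise of higher order.

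\appendices

\section{Proof of Theorem \ref{thm:cert}}
\label{appx:cert}

\emph{Existence of an optimal pair.} By \eqref{eq:cpform}, $K_X\prec I/\theta$ bounds $B$ and the covariance of $V'$, and hence bounds $(K,D)$. By \eqref{eq:Rbound}, $\rho\sR-\sL\to-\infty$ as $I-\theta K_X$ approaches a singular matrix. So the supremum is attained. Fix a maximizer.

\emph{Optimality conditions.} We have $I-\Sigma S=(I+KS)^{-1}$ and $K=(I-\Sigma S)^{-1}\Sigma$. The eigenvalues of $I-\Sigma S$ are positive, so every $\Sigma'\succeq0$ close to $\Sigma$ comes from the matrix
\begin{equation}
K'=\Sigma'^{1/2}\left(I-\Sigma'^{1/2}S\Sigma'^{1/2}\right)^{-1}\Sigma'^{1/2}\succeq0,
\end{equation}
which is close to $K$. We may therefore use $(\Sigma,D)$ as local variables. By \eqref{eq:RL},
\begin{equation}
2(\rho\sR-\sL)=-(1+\rho)\log\det(I-\Sigma S)+\log\det(A-C^T\Sigma C).
\end{equation}
Define the symmetric matrices
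\begin{equation}
\hat S=(I-S\Sigma)^{-1}S,\qquad Z=\frac{CG^{-1}C^T}{1+\rho}.
\end{equation}
The gradient in $\Sigma$ is $(1+\rho)(\hat S-Z)$. Optimality over the cone $\Sigma\succeq0$ gives
\begin{equation}
Z\succeq\hat S,\qquad(Z-\hat S)\Sigma=0. \label{eq:kkt1}
\end{equation}
A variation of $D$ changes $G$ by $dD^T(I-S\Sigma)C$ plus its transpose. Since $dD$ is an arbitrary strictly lower triangular matrix,
\begin{equation}
(I-S\Sigma)CG^{-1}\ \text{ is upper triangular.} \label{eq:kkt2}
\end{equation}

\emph{The test channel.} Let $\Pi=A+\rho G=(1+\rho)G+C^T\Sigma C\succ0$. By \eqref{eq:kkt1},
\begin{equation}
I+Z\Sigma=I+\hat S\Sigma=(I-S\Sigma)^{-1}.
\end{equation}
Also $CG^{-1}\Pi=(1+\rho)(I+Z\Sigma)C$. It follows that
\begin{align}
C\Pi^{-1}&=\frac{(I-S\Sigma)CG^{-1}}{1+\rho}, \label{eq:a}\\
C\Pi^{-1}C^T&=(I-S\Sigma)Z=S+(Z-\hat S)\succeq S, \label{eq:b}\\
\det\Pi&=(1+\rho)^m\det G\,\det(I+Z\Sigma)=(1+\rho)^me^{2\sR}\det G. \label{eq:c}
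\end{align}
By \eqref{eq:kkt2} and \eqref{eq:a}, $F=\Pi^{-1}C^T$ is lower triangular. Write $\Pi=(1+\rho)N^TN$, with $N$ lower triangular with a positive diagonal. Define
\begin{equation}
\tilde P(y\|x)=(2\pi)^{-m/2}\det N\,\exp\left(-\tfrac12\left|N\left(y+F(x-Dy)\right)\right|^2\right),
\end{equation}
and let $Q$ be the density of $\mathcal N(0,G^{-1})$. The $i$th coordinate of the vector in the exponent is $N_{ii}y_i$ plus a linear function of $(x^i,y^{i-1})$. So $\tilde P$ is a linear Gaussian causal kernel.

With $v=x-Dy$, \eqref{eq:form} and \eqref{eq:b} give
\begin{equation}
|y-\sH x|^2-\theta|x|^2+\rho\,y^TGy=v^TSv+2v^TCy+y^T\Pi y\le(1+\rho)|N(y+Fv)|^2.
\end{equation}
Hence the left side of \eqref{eq:cert} is at most
\begin{equation}
(1+\rho)\log\det N-\frac\rho2\log\det G=(1+\rho)\sR+\frac12\log\det G=\rho\sR-\sL,
\end{equation}
where we used \eqref{eq:c} and \eqref{eq:RL}. \hfill\qedsymbol

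\section{Proof of the converse part of Theorem \ref{thm:main}}
\label{appx:conv}

We first replace $\uL$ by a finite smooth function.

\begin{lemma}
\label{lem:smooth}
For all $R_0,P,\eta>0$ there is a smooth separately convex function $g$ on $\mathbb R^2$ with $0\le g\le\Lambda$ and
\begin{equation}
\frac{\theta P}2-g(\theta,R_0)\le\sE(R_0,P)+\eta,\qquad0\le\theta\le\theta_0. \label{eq:smooth}
\end{equation}
\end{lemma}

\begin{proof}
Fix $0<\delta<R_0/4$, and write $z=(\theta,R)$ and $\one=(1,1)$. Let
\begin{equation}
\chi(z)=\sum(\theta-\theta')^+(R-R')^+,
\end{equation}
where the sum is over the points $(\theta',R')\in\delta\mathbb Z^2$ at which $\uL$ is infinite. These points lie in the positive quadrant, so the sum is locally finite. The function $\chi$ is continuous and separately convex, and it vanishes wherever $\uL$ is finite.

Let $U=\{\chi<\delta^2\}$. If $z\in U$, then $\uL(z-2\delta\one)<\infty$, since otherwise a grid point between $z-2\delta\one$ and $z-\delta\one$ would contribute at least $\delta^2$ to $\chi(z)$. So $\uL(z-3\delta\one)$ is at most a finite value of $\uL$ on the grid. By \eqref{eq:domain} there are only finitely many such values. Choose $L$ so that $L\delta^2$ exceeds all of them and also exceeds $\theta_0P/2$. Define
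\begin{equation}
g_0(z)=\begin{cases}\max\{\uL(z-3\delta\one),\,L\chi(z)\},&z\in U,\\ L\chi(z),&z\notin U.\end{cases}
\end{equation}
The set $U$ is open, and $g_0=L\chi$ in a neighborhood of each point outside $U$. So $g_0$ is finite and separately convex. Moreover $0\le g_0\le\uL$, so $g_0$ is nondecreasing in each variable.

Let $g$ be the convolution of $g_0$ with a smooth probability density supported on $[0,\delta]^2$. Then
\begin{equation}
\min\{\uL(z-4\delta\one),\,\theta_0P/2\}\le g(z)\le\Lambda(z).
\end{equation}
The left side of \eqref{eq:smooth} is thus at most $\sE(R_0-4\delta,P)+2\delta P$. By left-continuity, \eqref{eq:smooth} holds for small $\delta$.
\end{proof}

Suppose that, for some $E'>0$ and infinitely many $n$, there are $(n,M,e^{-nE'},nP)$ codes with $M\ge e^{nR}$. We show that $E'\le\sE(R_0,P)$ for every $0<R_0<R$. By left-continuity this proves the converse. Fix $\eta>0$ so small that $R_1=(1+\eta)R_0$ satisfies $R_1+3\eta<R$.

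\emph{Step 1: the potential.} With $g$ from Lemma \ref{lem:smooth}, define for $t>0$
\begin{equation}
\psi(t,e,r)=\max_{0\le\theta\le\theta_0}\left\{\frac{\theta e}2-t\,g(\theta,r/t)-\eta\theta^2\right\}.
\end{equation}
The expression in braces is strictly concave in $\theta$. So the maximizer $\theta=\theta(t,e,r)$ is unique and continuous, and $\psi$ is continuously differentiable. With $\rho=\partial_Rg(\theta,r/t)\ge0$,
\begin{equation}
\partial_e\psi=\theta/2,\qquad\partial_r\psi=-\rho,\qquad\partial_t\psi=\rho r/t-g(\theta,r/t)\ge\varphi(\theta,\rho). \label{eq:super}
\end{equation}
The inequality holds because the tangent line to the convex function $g(\theta,\cdot)$ lies below $\Lambda(\theta,\cdot)$. Furthermore,
\begin{equation}
\psi\ge0,\qquad\psi(t,e,r)\ge\frac{\theta_0e}2-\eta\theta_0^2\ \text{ if }r\le0,\qquad\psi(1+\eta,P,R_1)\le\sE(R_0,P)+\eta. \label{eq:boundary}
\end{equation}

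On the box $\mathcal B=[\eta,1+\eta]\times[0,P]\times[-1,R_1+1]$, $\rho$ is bounded. Round $\theta$ up to a positive multiple $\theta'$ of $\eta$, and $\rho$ up to a positive multiple $\rho'$ of $\eta/\bar R(\eta)$. Then $(\theta',\rho')$ takes a finite number $\mathsf k$ of values on $\mathcal B$. By \eqref{eq:domain}, \eqref{eq:varphi} and \eqref{eq:super}, for every $m$,
\begin{equation}
\frac{\Phi_m(\theta',\rho')}m\le\varphi(\theta',\rho)+\eta\le\varphi(\theta,\rho)+\eta\le\partial_t\psi+\eta. \label{eq:round}
\end{equation}

\emph{Step 2: removing interference and energy bursts.} Choose $k$ with $\sum_{l>k}\bar h_l\le\eta$. Let $T$ and $m$ be large constants, with $m$ a multiple of $\nu$, and put $\kappa=k/m+P/T$. By appending fewer than $m$ zeros, we may assume that $m$ divides $n$. This changes the rate and the exponent by $o(1)$. Let $\sH_\oplus$ be block diagonal with blocks $\sH_m$.

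Let $x=f_j(y)$, and obtain $x'$ by stopping $x$ at $Tm$ separately within each sub-block of length $m$. Put
\begin{equation}
s=\sH_n^{[k]}x-\sH_\oplus^{[k]}x',
\end{equation}
where the superscript $[k]$ deletes the entries more than $k$ places below the diagonal. The entry $s_i$ vanishes unless $i$ is among the first $k$ positions of a sub-block, or lies in a sub-block in which $x$ has energy above $Tm$. So $s$ has at most $\kappa n$ nonzero entries. Also $|s|\le2\sqrt{\theta_0nP}$.

Round each $s_i$ toward zero to an integer $\hat s_i$. Both $x'$ and $\hat s$ are predictable, and
\begin{equation}
|\sH_nx-\sH_\oplus x'-\hat s|\le2\eta\sqrt{nP}+\sqrt{\kappa n},\qquad\sum_i|\hat s_i|\le2n\sqrt{\kappa\theta_0P}.
\end{equation}
There are at most $2^q\binom{n+q}{q}$ vectors in $\mathbb Z^n$ with $\ell_1$ norm at most $q$. So we can fix $T$ and $m$ such that $\kappa\le\eta^2$, $\mathsf k+1\le e^{\eta m}$, and $\hat s$ ranges over a set $\mathcal S$ of at most $e^{\eta n}$ vectors for all large $n$.

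Let $P_j$ be the density of $Y=\sH_\oplus x'+\hat s+W$ given message $j$, and let $\epsilon'$ be the error probability of the original decoder for these densities. By Lemma \ref{lem:robust},
\begin{equation}
\sqrt{-\tfrac1n\log\epsilon'}\ge\sqrt{E'}-\eta\left(2\sqrt P+1\right)-o(1). \label{eq:epsprime}
\end{equation}

\emph{Step 3: the adaptive test channel.} Fix $j$. We define $\tilde P_j$ one sub-block at a time. In sub-block $l$, the vector $y'_l=y_l-\hat s_l$ is generated from $x'_l$ by a causal kernel $\tilde P_l$. This kernel and a companion density $Q_l$ are chosen from the past. Put
\begin{equation}
d_l=\log\frac{\tilde P_l(y'_l\|x'_l)}{P(y'_l\|x'_l)},\qquad r_l=\log\frac{\tilde P_l(y'_l\|x'_l)}{Q_l(y'_l)},\qquad e_l=|x'_l|^2,
\end{equation}
and
\begin{equation}
z_l=\Big(1+\eta-\frac{lm}n,\ \ P-\frac1n\sum_{i\le l}e_i,\ \ R_1-\frac1n\sum_{i\le l}r_i\Big).
\end{equation}

Sub-block $l$ is \emph{active} if the last coordinate of $z_{l-1}$ lies in $(0,R_1+1]$. In that case let $(\theta_l,\rho_l)$ be the values of $(\theta,\rho)$ at $z_{l-1}$, and take $(\tilde P_l,Q_l)$ from Theorem \ref{thm:cert} with the rounded parameters. Otherwise the sub-block is \emph{idle}, and both $\tilde P_l$ and $Q_l$ are $\mathcal N(0,I)$, regardless of the input. In an idle sub-block $r_l=0$, so all later sub-blocks are idle too. Let $L$ be the last active sub-block, and set
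\begin{equation}
\zeta_l=\begin{cases}d_l+\rho_lr_l-(\theta_l+\eta)e_l/2-m\left(\partial_t\psi(z_{l-1})+\eta\right),&l\le L,\\ d_l-\theta_0e_l/2,&l>L.\end{cases}
\end{equation}

Given the past, the mean of $\zeta_l$ under $\tilde P_j$ is nonpositive. In an active sub-block this follows from \eqref{eq:cert} and \eqref{eq:round}, since $\theta'\le\theta_l+\eta$, $\rho'\ge\rho_l$, and the conditional mean of $r_l$ is a relative entropy and so is nonnegative. In an idle sub-block, the conditional mean of $d_l$ equals that of $\frac12|\sH_mx'_l|^2\le\theta_0e_l/2$.

Only finitely many linear Gaussian kernels are used, and $e_l\le Tm$. So $\zeta_l$ and $r_l$ have conditional second moments bounded uniformly in $l$, $j$ and $n$. By Kolmogorov's and Markov's inequalities there is a constant $c$ such that, with $\tilde P_j$-probability at least $\frac12$,
\begin{equation}
\sum_l\zeta_l\le o(n),\qquad\min_l\sum_{i\le l}r_i\ge-o(n),\qquad\max_l|r_l|=o(n),\qquad\sum_l|r_l|\le cn, \label{eq:good}
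\end{equation}
uniformly in $j$.

Consider this event, with $n$ large. The path $z_l$ stays in $\mathcal B$, has steps of size $o(1)$, and has bounded length. Its last coordinate stays below $R_1+1$, so idle sub-blocks occur only if that coordinate of $z_L$ is nonpositive. In all cases it ends above $-o(1)$, which means
\begin{equation}
\sum_lr_l\le nR_1+o(n). \label{eq:sumr}
\end{equation}
By \eqref{eq:super} and the uniform continuity of $\nabla\psi$ on $\mathcal B$,
\begin{equation}
\frac1n\sum_{l\le L}\left(m\,\partial_t\psi(z_{l-1})+\frac{\theta_le_l}2-\rho_lr_l\right)=\psi(z_0)-\psi(z_L)+o(1).
\end{equation}
By \eqref{eq:boundary}, $\frac1n\sum_{l>L}\theta_0e_l/2\le\psi(z_L)+\eta\theta_0^2$, whether or not the sum is empty. Combining these two relations with \eqref{eq:good} and \eqref{eq:boundary}, we obtain
\begin{equation}
\frac1n\sum_ld_l\le\sE(R_0,P)+\eta\left(2+P/2+\theta_0^2\right)+o(1). \label{eq:sumd}
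\end{equation}

\emph{Step 4: conclusion.} Let $\bar Q(y)$ be the sum of $\prod_lQ_l(y_l-\hat s_l)$ over all $\hat s\in\mathcal S$ and all sequences of the $\mathsf k+1$ available densities. Then $\int\bar Q\le e^{2\eta n}$. Also $\log(\tilde P_j/\bar Q)\le\sum r_l$ and $\log(\tilde P_j/P_j)=\sum d_l$. Since $R_1+3\eta<R$, Theorem \ref{thm:conv} together with \eqref{eq:sumr} and \eqref{eq:sumd} shows that $-\frac1n\log\epsilon'$ is at most the right side of \eqref{eq:sumd}. Compare this with \eqref{eq:epsprime}, and let $n\to\infty$ and then $\eta\to0$. \hfill\qedsymbol

\section{Proof of the achievability part of Theorem \ref{thm:main}}
\label{appx:ach}

Let $I=[0,\theta_0]$, and let $z=(t,r)$ range over the cone $\{t>0,\,r\ge0\}\cup\{0\}$. Define
\begin{align}
v(z,e)&=\inf_{\delta>0}\,\liminf_{n\to\infty}-\frac1n\log\epsilon^\star\left(\lfloor n(t+\delta)\rfloor,\lceil e^{nr}\rceil,ne\right),\\
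\Psi(\theta,z)&=\max\Big\{0,\ \sup_{e\ge0}\left[\theta e/2-v(z,e)\right]\Big\},\qquad\theta\in I.
\end{align}
The function $\Psi(\cdot,z)$ is lsc and convex, and $\Psi(\cdot,0)=0$. Put $L(\theta,z)=t\Lambda(\theta,r/t)$ and $L(\theta,0)=0$.

\begin{lemma}[Adding a stage]
\label{lem:stage}
$\Psi(\theta,z+z')\le\Psi(\theta,z)+L(\theta,z')$.
\end{lemma}

\begin{proof}
Write $z'=(\tau,\tau R)$. We may assume that $\theta,\tau,R>0$ and that the right side is finite. Fix $e>0$ and $\delta>0$. Below, $o_\delta(1)$ tends to zero with $\delta$.

Choose a multiple $k$ of $\nu$ with $\sum_{l>k}\bar h_l\le\delta$. By \eqref{eq:Lambda} and Lemma \ref{lem:concat}, there is a pair of length $m\ge k/\delta$ with $\sR\ge mR$ and $\sL\le m(\Lambda(\theta,R)+\delta)$. The first stage uses Theorem \ref{thm:ach} with $\beta=ne$ and $N=\lceil n(\tau+\delta)/m\rceil$. Each block is followed by $k$ zeros, and the outputs at those $k$ times are ignored. For large $n$, the stage carries at least $\lceil e^{n\tau R}\rceil$ messages and has length at most $n(\tau+o_\delta(1))$.

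Let $U=|f_j(Y)|^2$ be the energy requested by the unstopped strategy along the observed output. The events $\{U>ne\}$ and $\{U\ge nu\}$, for $u\le e$, are decided by the time the encoder is stopped. In the absence of interference between blocks, their probabilities are therefore the same for the stopped and the unstopped encoder, and Theorem \ref{thm:ach}b) bounds them. The actual interference is predictable, and has norm at most $\delta\sqrt{ne}$ for the stopped encoder. By Lemma \ref{lem:robust}, on the actual channel,
\begin{equation}
\Prob{U\ge nu}\le\exp\left\{-n\left(\theta u/2-L(\theta,z')-o_\delta(1)\right)\right\},\qquad0\le u\le e, \label{eq:tail}
\end{equation}
for large $n$.

If $U\le ne$, the receiver recovers $j$ by Theorem \ref{thm:ach}a). It then knows the inputs of the first stage and the value of $U$, and it subtracts their interference from all later outputs. Partition $[0,e]$ by points $0=u_0<\dots<u_q=e$ at most $\delta$ apart. If $U/n$ lies in the $i$th cell, both ends continue with a code of length $\lfloor n(t+\delta)\rfloor$, size $\lceil e^{nr}\rceil$ and energy $n(e-u_i)$. By the definition of $\Psi$, that code can be chosen with exponent at least $\theta(e-u_i)/2-\Psi(\theta,z)-\delta$. If $U>ne$, the encoder sends zeros. The total energy never exceeds $ne$.

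The second stage sees fresh noise. So by \eqref{eq:tail}, the event $U>ne$ and each of the $q$ cells contribute to the error probability a term with exponent at least
\begin{equation}
\theta e/2-L(\theta,z')-\Psi(\theta,z)-o_\delta(1).
\end{equation}
Let $\delta\to0$ and take the supremum over $e$.
\end{proof}

It remains to show that Lemma \ref{lem:stage} and convexity in $\theta$ lead to the separately convex envelope. Write $\mathrm{co}$ for the lsc convex envelope in $\theta\in I$. The following lemma uses the fact that $\theta$ is one-dimensional.

\begin{lemma}
\label{lem:1d}
Let $A,B\colon I\to[0,\infty]$ be nondecreasing and vanish at $0$. If an lsc convex function $F$ satisfies $F\le A+\mathrm{co}\,B$ and $F\le\mathrm{co}\,A+B$, then $F\le\mathrm{co}\,A+\mathrm{co}\,B$.
\end{lemma}

\begin{proof}
Let $\alpha\le F$ be affine, and let $\theta^\star$ be the largest minimizer of $\mathrm{co}\,A+\mathrm{co}\,B-\alpha$. It suffices to show that the minimum is nonnegative. This is clear if $\theta^\star=0$.

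Otherwise, by the choice of $\theta^\star$, the two envelopes cannot both be finite and affine on an open subinterval of $I$ containing $\theta^\star$. Say $\mathrm{co}\,A$ is not. The value $\mathrm{co}\,A(\theta^\star)$ is a convex combination of at most two values of the lsc hull of $A$, and $\mathrm{co}\,A$ is affine between the two points involved. So $\mathrm{co}\,A(\theta^\star)$ equals that hull at $\theta^\star$, which is the left limit $A(\theta^\star-)$. Since $\mathrm{co}\,B$ is nondecreasing, letting $\theta\uparrow\theta^\star$ in $\alpha\le A+\mathrm{co}\,B$ gives the claim.
\end{proof}

Let $F_0(\theta,0)=0$ and $F_0(\theta,z)=\infty$ for $z\ne0$. For $k\ge1$, define
\begin{equation}
A_k(\theta,z)=\inf_{z_1+z_2=z}\left\{F_{k-1}(\theta,z_1)+L(\theta,z_2)\right\},\qquad F_k(\cdot,z)=\mathrm{co}\,A_k(\cdot,z).
\end{equation}
For $k\geq1$, both functions are nondecreasing in $\theta$, zero at $\theta=0$, and positively homogeneous in $z$. Also $F_k\le F_{k-1}$ and $F_1\le L$. By Lemma \ref{lem:stage}, the convexity of $\Psi$ and induction, $\Psi\le F_k$ for all $k$.

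We claim that
\begin{equation}
F_{j+k}(\cdot,z+z')\le F_j(\cdot,z)+F_k(\cdot,z'). \label{eq:subadd}
\end{equation}
This is trivial if $j=0$ or $k=0$. Otherwise use induction on $j+k$. For $z=z_1+z_2$,
\begin{equation}
F_{j+k}(\cdot,z+z')\le F_{j+k-1}(\cdot,z_1+z')+L(\cdot,z_2)\le F_{j-1}(\cdot,z_1)+L(\cdot,z_2)+F_k(\cdot,z').
\end{equation}
So the left side of \eqref{eq:subadd} is at most $A_j(\cdot,z)+F_k(\cdot,z')$. By symmetry it is also at most $F_j(\cdot,z)+A_k(\cdot,z')$. Lemma \ref{lem:1d} now gives \eqref{eq:subadd}.

Let $F(\theta,R)=\inf_kF_k(\theta,(1,R))$ on $I\times[0,\infty)$, and let $F=\Lambda$ elsewhere. As a decreasing limit of convex functions, $F$ is convex in $\theta$. By \eqref{eq:subadd} and homogeneity, it is convex in $R$. Also $0\le F\le\Lambda$, so $F$ is nondecreasing in each variable. The function $\sup_{\delta>0}F(\theta-\delta,R-\delta)$ is therefore an lsc separately convex minorant of $\Lambda$, and hence is at most $\uL$. For $0<\theta\le\theta_0$ and small $\delta>0$ we conclude that
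\begin{equation}
E(R,P)\ge v\left((1,R-\delta),P\right)\ge\frac{(\theta-\delta)P}2-F(\theta-\delta,R-\delta)\ge\frac{(\theta-\delta)P}2-\uL(\theta,R).
\end{equation}
Let $\delta\to0$ and maximize over $\theta$. \hfill\qedsymbol

\section{Proof of Theorem \ref{thm:arma}}
\label{appx:arma}

Rescale the input and, if necessary, multiply $X_i$ and $Y_i$ by $(-1)^i$. We may then assume that $h_0=1$ and $c=b-a\ge0$. In this case $H$ is positive and nondecreasing on $[-1,1]$, and
\begin{equation}
Y_i=X_i+cU_i+W_i,\qquad U_{i+1}=X_i-aU_i,\qquad U_1=0.
\end{equation}
Fix $R>0$ and denote
\begin{equation}
\lambda=e^{-R},\qquad\ell=\frac\lambda{1+a\lambda},\qquad h=H(\lambda)=1+c\ell,\qquad\eta=h\lambda,\qquad p^\star=\frac{\lambda^{-2}-1}{h^2-\theta}.
\end{equation}
Thus $\gamma(R)=h^2$. Assume that $0<\theta<\eta^2$. Then $\theta p^\star<1$, and the right side of \eqref{eq:armaLambda} is $-\frac12\log(1-\theta p^\star)$. It tends to infinity as $\theta\uparrow\eta^2$, so larger values of $\theta$ are settled by monotonicity.

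\emph{The tilted filter.} Consider an admissible pair, with $V=K^{1/2}\xi$ and $\xi$ standard Gaussian. Let $\mathbb P_i$ be the law tilted by $\exp(\frac\theta2\sum_{j\le i}X_j^2)$. Under $\mathbb P_i$ and given $Y^i$, the vector $\xi$ is Gaussian with some precision matrix $J_i$, where $J_0=I$ and $J_m=J$. Let
\begin{equation}
\Sigma_i=\begin{pmatrix}p_i&\chi_i\\ \chi_i&\sigma_i\end{pmatrix}
\end{equation}
be the covariance of $(X_i,U_i)$ given $Y^{i-1}$ under $\mathbb P_{i-1}$. The tilted cost is a sum of one-step terms $-\frac12\log(1-\theta\,\mathrm{Var}_{\mathbb P_{i-1}}[X_i])$. Hence $\theta p_i<1$ and
\begin{equation}
\sL\ge-\tfrac12\sum_i\log(1-\theta p_i), \label{eq:Lp}
\end{equation}
with equality if each $X_i$ has zero conditional mean given $Y^{i-1}$ under $\mathbb P_{i-1}$.

For fixed outputs, $(X_i,U_i)$ is affine in $\xi$, and $J_i-J_{i-1}$ is the matrix of the quadratic part of $(X_i+cU_i)^2-\theta X_i^2$. By the determinant lemma, for every $u\ge0$,
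\begin{equation}
\frac{\det J_i}{\det J_{i-1}}\,(1+u\sigma_{i+1})=\det(I+\Sigma_i\Gamma),\qquad\Gamma=\begin{pmatrix}1+u-\theta&c-ua\\ c-ua&c^2+ua^2\end{pmatrix}. \label{eq:riccati}
\end{equation}

\emph{Upper bound on $\Lambda$.} Take $V_i=\varepsilon\lambda^{-i}\xi$ with a scalar $\xi$. Define $D$ recursively by subtracting from $V_i$ its conditional mean given $Y^{i-1}$ under $\mathbb P_{i-1}$. With $\hat h_j=\sum_{k<j}h_k\lambda^k$, which tends to $h$,
\begin{equation}
J_i=1+\varepsilon^2\sum_{j\le i}(\hat h_j^2-\theta)\lambda^{-2j},\qquad\frac1{p_i}=\frac{\lambda^{2i}}{\varepsilon^2}+\sum_{j<i}(\hat h_j^2-\theta)\lambda^{2(i-j)}.
\end{equation}
The last sum tends to $1/p^\star>\theta$. So for small $\varepsilon$ we have $1/p_i>\theta$ for all $i$, and the pair is admissible at every length. As $m\to\infty$, $\sR/m\to R$ and $\sL/m\to-\frac12\log(1-\theta p^\star)$. Applying this at slightly larger rates shows that $\Lambda$ is at most the right side of \eqref{eq:armaLambda}.

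\emph{Lower bound on $\Lambda$.} Put
\begin{align}
u&=c\eta, & \mu&=\frac{u\ell^2p^\star}{1+u\ell^2p^\star},\\
\alpha_0&=1+\mu(\lambda^{-2}-1), & \alpha_1&=(1-\mu)(h^2-\theta),\\
\kappa_1&=u(\alpha_0-a^2)-c^2, & \kappa_2&=u\alpha_1-\det\Gamma.
\end{align}
Note that $\alpha_1>0$ and $\alpha_0+\alpha_1p^\star=e^{2R}$. Dropping the index $i$, we claim that
\begin{equation}
(1+u\sigma)(\alpha_0+\alpha_1p)-\det(I+\Sigma\Gamma)=u\alpha_1(\chi-\ell p^\star)^2+\kappa_1(\sigma-2\ell\chi+\ell^2p)+\kappa_2(p\sigma-\chi^2). \label{eq:sos}
\end{equation}
The coefficients of $\sigma$, $p\sigma$ and $\chi^2$ agree by definition. The constant terms and the coefficients of $\chi$ and $p$ agree if, respectively,
\begin{equation}
\alpha_0-1=u\alpha_1\ell^2p^{\star2},\qquad c-ua=u\alpha_1\ell p^\star+\kappa_1\ell,\qquad\alpha_1-1-u+\theta=\kappa_1\ell^2. \label{eq:coeffs}
\end{equation}
The first equation follows from $u\ell^2p^\star(1-\mu)=\mu$. The right side of the second is $u\ell(\lambda^{-2}-a^2)-\ell c^2=ch-ua-\ell c^2=c-ua$. Multiplying the second by $\ell$ reduces the third to $c\ell+u(1-a\ell)=h^2-1$, which holds because $u(1-a\ell)=ch\ell$.

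Next we check that $\kappa_1,\kappa_2\ge0$. The number $\kappa_1$ is nondecreasing in $\theta$, and at $\theta=0$ it equals
\begin{equation}
\frac{c\lambda(1+a\lambda)\,\Omega}{(1+a\lambda)(1+b\lambda)+c\lambda(1-\lambda^2)},\qquad\Omega=1-b^2+b\lambda(1-ab)+b\lambda^2(b-a).
\end{equation}
Now $\Omega$ is affine in $a\in[-1,b]$. Its values at the endpoints are $(1+b)\left(1-b(1-\lambda-\lambda^2)\right)$ and $(1-b^2)(1+b\lambda)$, and both are positive. So $\kappa_1\ge0$.

By \eqref{eq:coeffs} it follows that $\alpha_1\ge1+c\eta-\theta$. Since $\det\Gamma=ub^2-\theta(c^2+ua^2)$,
\begin{equation}
\kappa_2\ge u\left[1+c\eta-b^2+\theta\left(a^2-1+c/\eta\right)\right].
\end{equation}
The bracket is affine in $\theta$ and is positive at $\theta=0$. At $\theta=\eta^2$ it equals
\begin{equation}
\left(1+b-(1+a)\eta\right)\left(1-b+(1-a)\eta\right),
\end{equation}
which is nonnegative because $\eta\le H(1)$. So $\kappa_2\ge0$.

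The right side of \eqref{eq:sos} is therefore nonnegative for every covariance matrix. Combine this with \eqref{eq:riccati}, multiply over $i$, and use $\sigma_1=0$. With $\bar p=\frac1m\sum p_i$,
\begin{equation}
2\sR\le\sum_i\log(\alpha_0+\alpha_1p_i)\le m\log(\alpha_0+\alpha_1\bar p).
\end{equation}
Thus $\sR\ge mR$ forces $\bar p\ge p^\star$. By \eqref{eq:Lp} and Jensen's inequality, $\sL\ge-\frac m2\log(1-\theta p^\star)$. This proves the formula for $\Lambda$.

The formula shows that $\Lambda$ is lsc and convex in $\theta$. By Lemma \ref{lem:concat} it is midpoint convex, and hence convex, in $R$. So $\uL=\Lambda$. Replacing $\theta$ by $\gamma(R)\theta$ in \eqref{eq:formula} gives \eqref{eq:arma}. \hfill\qedsymbol

\section{Proof of Theorem \ref{thm:sp}}
\label{appx:sp}

Let $\omega>0$ be small. The odd and the even times carry two separate channels, with transfer functions
\begin{equation}
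H_1(z)=\frac{1-e^{-2\omega}}{1-e^{-\omega}z},\qquad H_2(z)=1.
\end{equation}
Take $R=\omega/2$ and $P=\omega p$, with a constant $p$ to be chosen. Subscripts $1$ and $2$ refer to the two component channels. Using independent pairs of a common length on them gives
\begin{equation}
2\Lambda\left(\theta,\tfrac12(R_1+R_2)\right)\le\Lambda_1(\theta,R_1)+\Lambda_2(\theta,R_2). \label{eq:parup}
\end{equation}
Products of the kernels and of the densities from Theorem \ref{thm:cert} satisfy \eqref{eq:cert} for the interleaved channel, with the sum of the two constants. So Corollary \ref{cor:gallager} and \eqref{eq:varphi} give
\begin{equation}
2\varphi\le\varphi_1+\varphi_2. \label{eq:parlow}
\end{equation}

Let $g_i(r)=H_i(e^{-\omega r})^2$. By Theorem \ref{thm:arma}, $\Lambda_i(\theta,\omega r)$ is infinite for $r>0$ unless $g_i(r)>\theta$, and in that case
\begin{equation}
\frac{\Lambda_i(\theta,\omega r)}\omega\ge\frac{\theta r}{g_i(r)-\theta}. \label{eq:low}
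\end{equation}
If the limit of $g_i(r)$ as $\omega\to0$ exceeds $\theta$, the two sides of \eqref{eq:low} have the same limit. We have $g_2=1$, and $g_1(r)\le1$ for $r\ge1$. For $0\le x\le1$,
\begin{equation}
g_1(1-x)\le\frac4{(2-x)^2}\le1+3x,\qquad\lim_{\omega\to0}g_1(1-x)=\frac4{(2-x)^2}\ge1+x.
\end{equation}

\emph{Upper bound on $E_1$ and $E_{\rm sp}$.} For $0<\delta<1$, take $\theta=1-\delta$ and $\rho=\theta/\delta$. By \eqref{eq:low}, $\varphi_2(\theta,\rho)=0$, and rates above $\omega$ do not contribute to $\varphi_1(\theta,\rho)$. Hence, by \eqref{eq:parlow},
\begin{equation}
\frac2\omega\left(\rho R-\varphi(\theta,\rho)\right)\ge\theta\min_{0\le x\le1}\left\{\frac x\delta+\frac{1-x}{3x+\delta}\right\}\ge\theta\left(\frac2{\sqrt{3\delta}}-\frac23\right)\ge\theta\left(\delta^{-1/2}-1\right).
\end{equation}
As $\delta$ varies, $\rho$ takes every positive value. Also $\Lambda(\theta,R)\ge\rho R-\varphi(\theta,\rho)$, and letting $\delta\to0$ shows that $\Lambda(\theta,R)=\infty$ for $\theta\ge1$. Therefore, for every $\omega$,
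\begin{equation}
\frac2\omega\max\{E_1,E_{\rm sp}\}\le\sup_{0<\delta\le1}(1-\delta)\left(p+1-\delta^{-1/2}\right)\le p+2-p^{1/3}. \label{eq:spup}
\end{equation}

\emph{Lower bound on $E$.} The function
\begin{equation}
f(\theta,r)=\limsup_{\omega\to0}\frac2\omega\,\uL(\theta,\omega r/2)
\end{equation}
is separately convex and nondecreasing in each variable. For $0<x,\delta<1$, \eqref{eq:parup} gives
\begin{equation}
f(1+x/2,\,1-x)\le\frac2x,\qquad f(1-\delta,\,1)\le\frac2{\sqrt\delta},\qquad f(1-\delta,\,2)\le\frac2\delta.
\end{equation}
Here the first bound uses only channel 1 and the third only channel 2. The second splits the rate as $1-\sqrt\delta$ and $\sqrt\delta$. Convexity in $\theta$, between the points $1-x^{4/3}$ and $1+x/2$, yields
\begin{equation}
f(1,\,1-x)\le2x^{-2/3}+2x^{1/3}\cdot\frac2x=6x^{-2/3}.
\end{equation}
Convexity in $r$, between the points $1-x$ and $2$, then yields
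\begin{equation}
f(1-x^{5/3},\,1)\le6x^{-2/3}+x\cdot2x^{-5/3}=8x^{-2/3}.
\end{equation}
Choose $x=p^{-3/7}$ and take $\theta=1-x^{5/3}$ in \eqref{eq:formula}. By Theorem \ref{thm:main},
\begin{equation}
\liminf_{\omega\to0}\frac2\omega\,E(R,P)\ge p-9p^{2/7}.
\end{equation}
For $p=10^{21}$ this is strictly larger than the right side of \eqref{eq:spup}. The theorem follows for all sufficiently small $\omega$. \hfill\qedsymbol

\end{document}
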